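# Labels Suffice to Extract the Support Vectors of a Gaussian Kernel SVM in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel SVM stores some of its training records verbatim, as support vectors. These can be recovered when a server reveals real-valued scores. For servers that reveal only labels, the known attacks on the Gaussian kernel are retraining heuristics that imitate the classifier. We show that labels alone expose the support vectors. Given one suitable labeled instance, a query synthesis adversary recovers all $s$ support vectors in $\mathbb R^d$, and their weights, to error $\varepsilon$ in polynomial time. It makes $s(d+1)\log_2(1/\varepsilon)$ queries plus a polynomial term independent of $\varepsilon$, and the leading term is optimal. The model needs a nonzero bias and a mild nondegeneracy condition, which covers all non-collinear data on a grid. The main tool is a quantitative unique continuation theorem for level curves of signed Gaussian mixtures.

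## 1 Introduction

Chandrasekaran et al. [1] cast model extraction as query synthesis active learning. A halfspace in $\mathbb R^d$ can then be stolen with $O(d\log(1/\varepsilon))$ label queries. A kernel SVM is a halfspace in feature space, so one might hope to run the same attack there. As [1, §4.1] points out, this is unsound unless every query is *realizable*, that is, the image of an actual input. For the Gaussian (RBF) kernel, the realizable points form a $d$-dimensional surface in an infinite-dimensional space. The attack in [1], like that of Tramèr et al. [2], therefore retrains a substitute on uncertain points and is evaluated by its test accuracy.

This leaves open what realizability costs the adversary. Can it still obtain the model itself, training records included, at one query per bit of each parameter? It is not even clear that the labels determine those records, since many functions share a zero set. The strongest guarantee we know for this model class, due to Barzilai et al. [4], uses real-valued scores and gives no bound on running time. Our contributions are as follows.

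**Labels reveal the training records.** We give a polynomial-time attack that recovers every support vector and every weight from labels (Theorem 1). It works in every dimension $d\ge2$, for weights of both signs, and for any number of support vectors, including $s\gg d$. Its guarantee is worst case over the class. To our knowledge, no label-only recovery guarantee was known for this class, even with unbounded computation.

**Realizability costs only an additive term.** The query complexity is $s(d+1)\log_2(1/\varepsilon)$ up to a polynomial independent of $\varepsilon$ (Theorems 1 and 2).

**Any piece of the boundary determines the model.** If the bias is nonzero and the support vectors are not all on a line, the labels in any small ball that the boundary crosses determine the model up to scale (Corollary 1). With zero bias, labels never determine the support vectors (Proposition 2).

*Paper structure.* Section 2 defines the problem and Section 3 presents the attack. Section 4 considers defenses, Section 5 discusses passive learners and limitations, and Section 6 covers related work. All proofs are in the Appendix.

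## 2 Kernel SVMs and Model Extraction

### 2.1 The hypothesis class

As in [1], the bandwidth is known. After rescaling, the kernel is $K(x,x')=e^{-\|x-x'\|^2/2}$. The server holds the score
$$g(x)=\sum_{i=1}^s\alpha_iK(x,x_i)+b,\qquad x\in\mathbb R^d,$$
and answers a query $x$ with $\operatorname{sign}(g(x))$. We allow every expansion of this form, however it was trained. We assume $b\ne0$. One distant query reveals the sign of $b$, so after scaling and possibly exchanging the labels we take $b=-1$.

**Definition 1 (Regular model).** For an integer $L$, the model is *$L$-regular* if:

- **(R1)** $s,d\le L$, and $\|x_i\|\le L$ and $e^{-L}\le|\alpha_i|\le e^L$ for all $i$.
- **(R2)** The $x_i$ are pairwise at distance at least $1/L$. Every triangle $x_ix_jx_k$ has area either $0$ or at least $1/L$, and some triangle has nonzero area.

Every model whose support vectors are not all on a line is $L$-regular for all large $L$.

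**Example 1 (Gridded data).** Distinct points of $\frac1N\mathbb Z^d$ are at distance at least $1/N$, and their triangles have area $0$ or at least $1/(2N^2)$. So (R2) holds with $L=2N^2$ unless all support vectors are collinear. This covers pixels, counts, and the binned one-hot features used in [1]. For such data, rounding a sufficiently accurate estimate gives the records exactly.

### 2.2 The extraction problem

The positive region is bounded and may be hard to find. Like Lowd and Meek [3], we give the adversary one positive instance. A *seed* is a rational point $x_0$, with at most $L$ bits per coordinate, such that $\|x_0\|\le L$ and $g(x_0)\ge e^{-L}$.

**Definition 2 (Parameter extraction).** An adversary *$\varepsilon$-extracts* $g$ if it outputs $s$ pairs $(\hat\alpha_i,\hat x_i)$ that, after reordering, satisfy $|\hat\alpha_i-\alpha_i|\le\varepsilon$ and $\|\hat x_i-x_i\|\le\varepsilon$ for all $i$.

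This is the extraction experiment of [1], with parameter distance as the error function.

## 3 Extraction from Labels

### 3.1 Main results

**Theorem 1.** *There is a randomized adversary that is given $L$, $\varepsilon\in(0,1)$, a seed, and label access to an $L$-regular model. With probability at least $1-1/L$ it $\varepsilon$-extracts the model, in time polynomial in $L$ and $\log(1/\varepsilon)$, using at most*
$$s(d+1)\log_2(1/\varepsilon)+L^{O(1)}$$
*queries.*

**Theorem 2.** *Let $s\ge3$, $d\ge2$, $L\ge12s^2d$ and $\varepsilon<1/(3L)$. Any adversary that, given a seed, $\varepsilon$-extracts every $L$-regular model with these $s$ and $d$ with probability at least $1/2$ needs at least $s(d+1)\log_2\frac1{3L\varepsilon}-1$ queries.*

### 3.2 Boundary points determine scores

Put $q(x)=\frac12x\cdot x$ and $a_i=\alpha_ie^{-q(x_i)}$. Then
$$g(x)=e^{-q(x)}E(x)-1,\qquad E(x)=\sum_i a_ie^{x_i\cdot x}.$$
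At a boundary point $z$, the adversary therefore knows the value $E(z)=e^{q(z)}$. This is a linear constraint on $E$, but such constraints are available only along the boundary.

Values on a curve need not determine a function. A single Gaussian in the plane has a circle as its boundary, and a quadratic polynomial vanishes on that circle. Our main technical result says that this cannot happen, even approximately, once there are three non-collinear centers. In $\mathbb C^2$, the product $z\cdot z'$ is bilinear and $\|\cdot\|$ is the Hermitian norm.

**Proposition 1 (Unique continuation).** *There is an absolute integer $c$ such that the following holds for every $L\ge c$, with $n=L^c$. Let the pairs $(a_i,\lambda_i)\in\mathbb R\times\mathbb R^2$ satisfy (R1) and (R2) in place of $(\alpha_i,x_i)$, and put*
$$E(z)=\sum_ia_ie^{\lambda_i\cdot z},\qquad V=\{z\in\mathbb C^2:E(z)=e^{q(z)}\}.$$
*Let $z_1,\dots,z_n\in V$ have norm at most $L$ and pairwise distances at least $e^{-L}$. If $G$ is entire,*
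$$|G(z)|\le e^{L(1+\|z\|)}\ \text{ on }\mathbb C^2,\qquad\text{and}\qquad |G(z_j)|\le e^{-n^2}\ \text{ for all }j,$$
*then $|G|\le e^{-L}$ on the unit ball.*

The points may lie anywhere on $V$ within these bounds, and $V$ may be singular or reducible.

The proof has three ideas. First, a barrier function shows that every part of $V$ is connected to a "tentacle", where $V$ closely follows the zero set of $E$. Second, the symmetry of Green's function carries the smallness of $G$ out to a tentacle, with only a polynomial loss in the exponent. Third, because $q$ is quadratic, $V$ winds around the tentacle about $R^2$ times within distance $R$. A function of exponential type can afford only about $R$ zeros on that scale, so $G$ must be small everywhere nearby.

**Corollary 1 (Rigidity).** *Suppose $b\neq0$, the support vectors of $g$ are not all on a line, and $g$ takes positive and negative values in an open ball. Let $g'$ be any finite expansion with the same kernel and the same labels in that ball. Then $g'$ is a positive multiple of $g$. In particular, it has the same support vectors.*

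### 3.3 The attack

Restricting a Gaussian kernel SVM to a plane gives another one, whose centers are the projected support vectors. By Proposition 1, any polynomial with suitably bounded coefficients that fits the boundary values in that plane approximates $E$ off the boundary as well. Finding such a polynomial is a linear program.

**Algorithm 1 (Label-only extraction).** Move the seed to the origin.

1. Draw $v_0,w\in\mathbb R^d$ with independent entries uniform on $\{1,\dots,L^5\}/L^5$. Put $v_k=v_0+L^{-20}e_k$ for $1\le k\le d$, and $\Pi_k=\operatorname{span}(v_k,w)$ for $0\le k\le d$.
2. In each $\Pi_k$, find boundary points by bisection along polynomially many parallel segments.
3. In each $\Pi_k$, fit a polynomial to the values $e^{q(z)}$ at these points.
4. Apply Prony's method to the fitted values along each $v_k$. This gives $s$ and a first estimate of the parameters.
5. Select $s(d+1)$ well-conditioned boundary points. Bisect only these further, and solve the resulting equations by a Newton-type iteration.

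Only Step 5 depends on $\varepsilon$. Appendix A.2 specifies each step.

## 4 Defense Strategies

*1. Data-independent randomization.* Flipping each label independently with probability $\rho<1/2$ does not stop the attack. Majority voting [1, Proposition 1] multiplies the number of queries by $O((1-2\rho)^{-2})$ times a logarithm.

*2. Other measures.* Removing the bias, withholding seeds, and adding noise to the score each defeat parameter extraction in the worst case.

**Proposition 2.**

1. *If $b=0$, then for any $t\in\mathbb R^d$ there is a model with support vectors $x_i+t$ and the same labels everywhere.*
2. *Without a seed, $1$-extraction of $O(d)$-regular models with probability $2/3$ needs $\Omega(2^d)$ queries.*
3. *Suppose the server answers $\operatorname{sign}(g(x)+\nu)$, with a fresh $\nu$ uniform on $[-\eta,\eta]$, where $0<\eta\le1/2$. For $L\ge\max(d,4)$, even with a seed, determining $s$ for $L$-regular models with probability $2/3$ needs $\Omega(\eta e^{(L-3)^2/2})$ queries.*

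Part 3 supports the suggestion in [1] that noise should depend on the query. Its proof, however, protects only a record far from the boundary. It does not show that the classifier is hard to imitate.

## 5 Discussion

### 5.1 Passive adversaries

Random examples are unlikely to replace synthesized queries. Take a DNF with $s\ge4$ distinct terms $c_j\in\{0,\pm1\}^d$, where $c_j$ has $k_j$ literals. Let $A=\lceil\ln4s\rceil$, and use support vectors $Ac_j$ with weights $2e^{d/2+A^2k_j/2-Ak_j}$. On $\{\pm1\}^d$ we get
$$g(x)=2\sum_je^{A(c_j\cdot x-k_j)}-1 .$$
This is at least $1$ on satisfying assignments and at most $-1/2$ on the others. The model is $\operatorname{poly}(s,d)$-regular, and any positive example is a seed. Polynomial-time PAC learning of our class would therefore learn DNFs, which is impossible under the random $K$-SAT assumption of [14].

### 5.2 Limitations

The result is theoretical, and we report no experiments. Our polynomial has a very large degree. The queries need polynomially many bits, and the server must evaluate the sign exactly, so we make no claim about floating-point services.

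The running time is polynomial in the reciprocal of the smallest nonzero triangle area. We do not know whether pairwise separation alone suffices. We also do not treat unknown bandwidths, other kernels, or models whose support vectors all lie on one line.

## 6 Related Work

*1. Label-only extraction.* Lowd and Meek [3] extract halfspaces by line search, which is also how we find boundary points. Tramèr et al. [2] extend this to polynomial kernels through the feature map. For the Gaussian kernel, [2] and [1] use retraining. Hard-label attacks on ReLU networks [6, 7] rely on the flat pieces and corners of the boundary, which a Gaussian model does not have.

*2. Extraction from scores.* Tramèr et al. [2] observed that confidence values leak the representers of kernel logistic regression, and Reith et al. [5] attack support vector regression. The closest guarantee is that of Barzilai et al. [4]. For a broad class of kernels, they prove that more than $s(d+2)$ random real-valued queries identify the training points, as the global minimizer of a nonconvex loss. Theorem 1 is specific to the Gaussian kernel, but it needs only labels and runs in polynomial time.

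*3. Recovery from level sets.* Trigonometric polynomials with a known frequency set can be recovered from their zero sets by linear algebra [8, 9]. Our frequencies are unknown real vectors, and we need stability with polynomially many bits. Proposition 1 is related in spirit to estimates for polynomials on transcendental curves [12], and the tentacle picture comes from the theory of amoebas [13]. Step 4 is standard. It combines Prony's method [11] with the use of nearby projections from Kalai, Moitra and Valiant [10].

## 7 Conclusions

Hiding the score of a regular Gaussian kernel SVM with nonzero bias does not hide its support vectors from an adversary with exact label access. The boundary determines the score, it can be decoded in polynomial time, and each further bit of each parameter costs one query. It remains open how much of this leakage survives at practical precision.

## References

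[1] V. Chandrasekaran, K. Chaudhuri, I. Giacomelli, S. Jha, S. Yan. Exploring connections between active learning and model extraction. arXiv:1811.02054.

[2] F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. USENIX Security, 2016.

[3] D. Lowd, C. Meek. Adversarial learning. KDD, 2005.

[4] D. Barzilai, Y. Margalit, E. Gronich, G. Yehudai, M. Galun, R. Basri. Querying kernel methods suffices for reconstructing their training data. arXiv:2505.19019.

[5] R. Reith, T. Schneider, O. Tkachenko. Efficiently stealing your machine learning models. WPES, 2019.

[6] Y. Chen, X. Dong, J. Guo, Y. Shen, A. Wang, X. Wang. Hard-label cryptanalytic extraction of neural network models. Asiacrypt, 2024.

[7] N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. Eurocrypt, 2025.

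[8] Q. Zou, M. Jacob. Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks. arXiv:2005.12860.

[9] S. Curtis, A. Oppenheim. Reconstruction of multidimensional signals from zero crossings. J. Opt. Soc. Am. A, 1987.

[10] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC, 2010.

[11] G. de Prony. Essai expérimental et analytique. J. École Polytechnique, 1795.

[12] D. Coman, E. Poletsky. Transcendence measures and algebraic growth of entire functions. Invent. Math., 2007.

[13] I. Gelfand, M. Kapranov, A. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[14] A. Daniely, S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. COLT, 2016.

[15] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1980.

[16] H. Farkas, I. Kra. *Riemann Surfaces*. Springer, 1992.

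## A Appendix

All implied constants are absolute. In A.1 and A.2 we take $L$ larger than an absolute constant. This loses nothing, because regularity is preserved when $L$ increases.

### A.1 Proof of Proposition 1

**Notation.** Put $r=L^{10}$, $T=r^{50}$ and $h(\xi)=\max_i\lambda_i\cdot\xi$. We write $\mathrm i$ for the imaginary unit.

By (R1) and (R2), a center that is not on the line through two others is at distance at least $L^{-2}$ from that line. Hence the centroid $\bar\lambda$ of a nondegenerate triangle satisfies
$$h(\xi)\ge\bar\lambda\cdot\xi+\|\xi\|/(3L^2).\tag{1}$$

We may assume that $V$ is smooth. Indeed, by Sard's theorem $Ee^{-q}$ has regular values $\beta\in\mathbb C$ arbitrarily close to $1$. By the open mapping theorem, each $z_j$ is then close to a point of the level set $\{Ee^{-q}=\beta\}$. Replace $E$ by $E/\beta$ and the $z_j$ by these points. The bounds on $|a_i|$, $\|z_j\|$, $\|z_j-z_k\|$ and $|G(z_j)|$ worsen by at most a factor of $2$, which the estimates below allow.

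We use three standard facts.

**Fact 1 (Interpolation).** *Let $\phi$ be holomorphic with $|\phi|\le A$ on $|w-w_0|\le5R$. Suppose $|\phi|\le\delta$ at $k\ge2$ points of the disc $|w-w_0|\le R$ with pairwise distances at least $\sigma$. Then on that disc*
$$|\phi|\le k\delta(2R/\sigma)^k+2A\,2^{-k}.$$

The two terms bound the Lagrange interpolant and Hermite's remainder integral.

**Fact 2 (Jensen and Cartan; [15, Ch. I, Theorem 11]).** *Let $B\ge1$. Let $\phi$ be holomorphic with $|\phi|\le e^B$ on $|w|\le12$, and suppose $\max_{|w|\le1}|\phi|\ge e^{-B}$. Then $\phi$ has $O(B)$ zeros in $|w|\le1$. For each $0<\rho\le1/2$ there is a circle centered at $0$, with radius in $[\rho,2\rho]$, on which $\log|\phi|\ge-O(B\log(1/\rho))$.*

**Fact 3 (Green's function; [16, Ch. IV]).** *The Riemann surface $S=V\cap\{\|z\|<T\}$ has a Green's function $\Gamma(z,w)\ge0$, taken to be zero between different components. It is symmetric. In $z$ it is superharmonic, harmonic off $w$, and has a logarithmic pole at $w$. Moreover, $\Gamma(z,w)\le\log(2T/\|z-w\|)$, and $\Gamma(z,w)\to0$ as $\|z\|\to T$.*

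For existence and the last two claims, recall that $\Gamma(\cdot,w)$ is the least nonnegative superharmonic function with that pole. Two such functions are $\log(2T/\|z-w\|)$ and $-\log\|\varphi_w(z)\|$, where $\varphi_w$ maps the ball biholomorphically onto the unit ball and sends $w$ to $0$.

Put $U=\sum_j\Gamma(\cdot,z_j)$. The first lemma says that $G$ is small wherever $U$ is large.

**Lemma 1.** *If $z\in S$ and $\|z\|\ge3L$, then $|G(z)|\le\exp(2LT-U(z)/2)$.*

*Proof.* The function $\Lambda=2LT-\log|G|$ is nonnegative and superharmonic on $S$, possibly identically $+\infty$ on some components. Let $\delta=e^{-n^2}$. On the sphere $\|z-z_j\|=\delta$, Cauchy's estimate gives $|G|\le e^{O(L^2)}\delta$, so $\Lambda\ge n^2$. On the same sphere, Fact 3 gives $U\le n^2+n(L+\log8T)\le2n^2$. Also $U\to0$ as $\|z\|\to T$. The minimum principle gives $\Lambda\ge U/2$ outside these small balls. ∎

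Next we locate the tentacles. Let $\Omega=\{\|\operatorname{Re}z\|<r,\ \|\operatorname{Im}z\|<r^2\}$, and define the pluriharmonic function
$$\Psi(z)=L^7-\operatorname{Re}\big(q(z)-\bar\lambda\cdot z+\cos(z^{(1)}/r)+\cos(z^{(2)}/r)\big).$$
Call $z\in V\cap\partial\Omega$ *deep* if $\Psi(z)>0$.

**Lemma 2.** *We have $\Psi(z_j)\ge1$ for all $j$, and $\Psi\le r^4$ on $\overline\Omega$. Every deep point satisfies $\|\operatorname{Re}z\|=r$ and*
$$\log|E(z)|=\operatorname{Re}q(z)\le h(\operatorname{Re}z)-L^7 .\tag{2}$$

*Proof.* First, $\Psi(z_j)\ge L^7-O(L^2)$. On $\overline\Omega$ we have $-\operatorname{Re}q\le r^4/2$ and $\operatorname{Re}\cos(z^{(k)}/r)\ge\frac12\cosh(\operatorname{Im}z^{(k)}/r)$. Thus $\Psi\le r^4$ there, and $\Psi\le r^4-\frac12\cosh(r/\sqrt2)<0$ when $\|\operatorname{Im}z\|=r^2$.

A deep point therefore has $\|\operatorname{Re}z\|=r$ and $\operatorname{Re}q(z)<L^7+\bar\lambda\cdot\operatorname{Re}z$. By (1), the right side is at most $h(\operatorname{Re}z)+L^7-L^8/3$. ∎

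A *box* consists of real orthonormal coordinates $(x,y)$, a real number $\mu$ with $|\mu|\le L$, complex numbers $x_*,y_*$ of modulus at most $2r^2$, and an open disc $D$ centered at $x_*$ with radius at most $2r^{-2}$. For a box, put
$$u(x,y)=E(x,y)\,e^{-\mu y-(x^2-x_*^2)/2},\qquad t(y)=\tfrac12(x_*^2+y^2)-\mu y .$$
Then $V=\{u(x,y)=e^{t(y)}\}$.

**Lemma 3.** *There is a family of at most $r^{17}$ boxes with the following properties.*

- *(a) For each box there is an integer $1\le m\le L^4$ such that, whenever $\operatorname{Re}y>r/10$ and $|v|\le e^{-L^5}$, the equation $u(x,y)=v$ has exactly $m$ roots $x\in D$, counted with multiplicity, and none on $\partial D$. For such $y$, also $|\partial_xu|\le e^{L^4}$ on $D$.*
- *(b) Each box has $\operatorname{Re}y_*\ge0.9r$ and $-r^5\le\operatorname{Re}t(y_*)\le-L^6$.*
- *(c) Each deep point lies in $D\times\{|y-y_*|\le r^{-2}\}$ for some box.*

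*Proof.* Let $z$ be deep, let $\xi=\operatorname{Re}z$, and let $\lambda_i$ attain $h(\xi)$. Some $j\ne i$ has $(\lambda_i-\lambda_j)\cdot\xi\le3L$. Otherwise the $i$-th term would dominate and give $|E(z)|\ge e^{h(\xi)-2L}$, contrary to (2).

Take the $x$-axis along $\lambda_i-\lambda_j$, and orient the $y$-axis so that $\operatorname{Re}y\ge0$ at $z$. Then $|\operatorname{Re}x|\le3L^2$ and $\operatorname{Re}y\ge0.99r$ at $z$. Write $\lambda_k=(l_k,\mu_k)$ and $\mu=\mu_i=\mu_j$. If $\mu_k\ne\mu$, then $|\mu_k-\mu|\ge L^{-2}$. The case $\mu_k>\mu$ is impossible, as it would give $(\lambda_k-\lambda_i)\cdot\xi\ge0.99L^8-6L^3>0$. So, with $P(x)=\sum_{\mu_k=\mu}a_ke^{l_kx}$,
$$|e^{-\mu y}E(x,y)-P(x)|\le e^{-L^7}\qquad\text{for }|\operatorname{Re}x|\le4L^2,\ \operatorname{Re}y\ge r/10.\tag{3}$$

Round the coordinates of $z$ to nearest points $x_*,y_*$ of the lattice $r^{-2}\mathbb Z[\mathrm i]$. This changes $q-\mu y$ by $O(1)$. Since $h(\xi)\le3L^3+\mu\operatorname{Re}y$, inequality (2) gives the upper bound on $\operatorname{Re}t(y_*)$ in (b). The other bounds in (b) are immediate.

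We have $|P|\le e^{5L^3}$ on $|x-x_*|\le12$. Apply the operator $\prod(\partial_x-l_k)$, taken over $k\ne i$ with $\mu_k=\mu$, to $P$ at $x_*$. The result is $a_ie^{l_ix_*}\prod(l_i-l_k)$, of modulus at least $e^{-4L^3}L^{-L}$. By Cauchy's estimate it is at most $L!\,(1+L)^L\max_{|x-x_*|\le1}|P|$. Hence this maximum is at least $e^{-5L^3}$.

Fact 2 now gives a disc $D$ centered at $x_*$, with radius in $[r^{-2},2r^{-2}]$, such that $|P|\ge e^{-L^4}$ on $\partial D$ and $P$ has $m\le L^4$ zeros in $D$. We fix one such disc for each choice of $i$, $j$ and $x_*$. Property (c) holds.

For $|x-x_*|\le3r^{-2}$ we have $x^2-x_*^2=O(1)$. By (3), Rouché's theorem applied to $u-v$ and $Pe^{-(x^2-x_*^2)/2}$ gives the root count in (a). The point $z$ supplies a root, so $m\ge1$. Cauchy's estimate gives $|\partial_xu|\le r^2e^{O(L^3)}\le e^{L^4}$.

Finally, there are $O(L^2)$ choices of $i,j$ and orientation, and $O(r^8)$ choices for each of $x_*$ and $y_*$. ∎

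For a box, let $\Sigma=\{y:\operatorname{Re}y>r/10,\ \operatorname{Re}t(y)<-L^5\}$. By (a), the projection of $V\cap(D\times\Sigma)$ to $\Sigma$ is proper and has degree $m$. Let $F(y)$ be its fiber over $y$, with multiplicity, and put
$$H(y)=\sum_{p\in F(y)}U(p).$$
The fibers avoid the poles $z_j$. So $H$ is nonnegative and continuous on $\Sigma\cap\{|y|<T/2\}$, and harmonic off the isolated branch values. It is therefore harmonic on that whole set.

**Lemma 4.** *Some box has $H(y_*)\ge n/r^{22}$.*

*Proof.* Fix a box. By (b), the disc $|y-y_*|\le2r^{-2}$ lies in $\Sigma$. Consider $\log(2r^{-2}/|y-y_*|)$ on the part of $V\cap(D\times\Sigma)$ above this disc. It vanishes on the boundary. It is harmonic except for logarithmic poles at the points of $F(y_*)$, whose orders are the multiplicities. By the maximum principle, it is at most $\sum_{p\in F(y_*)}\Gamma(\cdot,p)$.

By (c), for each deep point one of these sums is at least $\log2$ there. Lemma 2 then gives
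$$\Psi\le2r^4\sum_{\text{boxes}}\ \sum_{p\in F(y_*)}\Gamma(\cdot,p)\qquad\text{on }V\cap\partial\Omega .$$
The left side is harmonic on $V$ and the right side is superharmonic, so the inequality holds on $V\cap\Omega$. Evaluate it at each $z_j$, sum over $j$, and use the symmetry of $\Gamma$. This gives $n\le2r^4\sum_{\text{boxes}}H(y_*)$. ∎

Fix this box. Use the variable $\tau=(y-\mu)^2/2$, so that $y=\mu+\sqrt{2\tau}$ with the principal root, and $t-\tau$ is constant. Let $\tau_*$ correspond to $y_*$, and note that $|\tau_*|=O(r^4)$. We assume $\operatorname{Im}\tau_*\ge0$. In the other case, reflect the rest of the argument in the real $\tau$-axis.

**Lemma 5.** *If $c$ is a large enough absolute constant, then for every $\kappa\in[T/2,2T]$ the fiber over $\tau_*+\mathrm i\kappa$ contains a point where $|G|\le e^{-2T^2}$.*

*Proof.* Let $\mathcal S$ be the closed sector of points $\tau_*+\rho e^{\mathrm i\vartheta}$ with $\rho\ge0$ and $\pi/2\le\vartheta\le3\pi/4$. We claim that the $1$-neighborhood of $\mathcal S$ corresponds to a subset of $\Sigma$. The condition on $\operatorname{Re}t$ follows from (b).

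For the condition on $\operatorname{Re}y$, consider $\phi(\tau)=|\tau|+\operatorname{Re}\tau=(\operatorname{Re}\sqrt{2\tau})^2$. This function is convex and $2$-Lipschitz, and $\phi(\tau_*)\ge0.64r^2$. Let $\vartheta_*=\arg\tau_*$.

- If $\vartheta_*\ge\pi/2$, the derivative of $\phi$ at $\tau_*$ in direction $e^{\mathrm i\vartheta}$ is $\cos(\vartheta-\vartheta_*)+\cos\vartheta$. This is nonnegative because $|\vartheta-\vartheta_*|\le\pi-\vartheta$. By convexity, $\phi\ge\phi(\tau_*)$ on $\mathcal S$.
- If $\vartheta_*<\pi/2$, every $\tau\in\mathcal S$ has argument in $[0,3\pi/4]$ and modulus at least $|\tau_*|/\sqrt2$. So $\phi(\tau)\ge|\tau_*|/5\ge\phi(\tau_*)/10$.

Thus $\phi\ge r^2/25$ on the neighborhood, which proves the claim.

Join $\tau_*$ to $\tau_*+\mathrm i\kappa$ by following the bisector of $\mathcal S$ up to that height and then moving horizontally. This path is covered by a Harnack chain of $O(\log T)$ discs in the neighborhood, whose radii first grow and then shrink geometrically. On these discs $|y|=O(\sqrt T)$. Harnack's inequality shows that $H$ at the endpoint is at least $T^{-C_0}H(y_*)$, for an absolute integer $C_0$.

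Take $c\ge500(C_0+4)$, so that $n\ge T^{C_0+4}$. By Lemma 4, some point of the fiber has $U\ge T^4/(r^{22}m)\ge T^3$. Now apply Lemma 1. ∎

*Proof of Proposition 1.* We apply Fact 1 three times. All points involved have norm $O(\sqrt T)$, so $|G|\le\exp(T^{0.51})$ at each of them. Note that $m\le T^{0.008}$ and $r^5=T^{0.1}$.

*Along the tentacle.* Put $\tau_0=\tau_*+\mathrm iT$ and $\omega=e^{\operatorname{Re}t(y_*)}$. For $|v|=\omega$, define
$$W_v(\tau)=\prod_{x\in D:\ u(x,y)=v}G(x,y),$$
with multiplicity. On the disc $|\tau-\tau_0|\le T/2$ we have $\operatorname{Re}y>r/10$. So by (a), $W_v$ is holomorphic there and bounded by $\exp(T^{0.52})$.

The vertical diameter of the smaller disc $|\tau-\tau_0|\le T/10$ contains $k=\lceil T/40\rceil$ points, spaced $2\pi$ apart, at which $e^t=v$. At these points the product runs over a fiber of $V$, so Lemma 5 gives $|W_v|\le e^{-T^2}$. By Fact 1, $|W_v|\le e^{-T/100}$ on the smaller disc.

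Let $y_0$ correspond to $\tau_0$. The smaller disc covers all $y$ with $|y-y_0|\le1$. For each such $y$ and each $|v|=\omega$, taking the smallest factor gives an $x\in D$ with
$$u(x,y)=v,\qquad |G(x,y)|\le e^{-T/(100m)}\le\exp(-T^{0.98}).$$

*In $x$.* Fix such a $y$, and take $k=\lceil T^{0.8}\rceil$ equally spaced values $v$. By (a) and (b), the corresponding points $x$ are pairwise at distance at least $\omega e^{-L^4}/k\ge\exp(-2T^{0.1})$. Fact 1, with center $0$ and $R=3r^2$, gives $|G(x,y)|\le\exp(-T^{0.8}/2)$ for all $|x|\le1$.

*In $y$.* Fix $|x|\le1$, and take $k=\lceil T^{0.6}\rceil$ equally spaced points of the segment $[y_0,y_0+1]$. Fact 1, with center $0$ and $R=|y_0|+1$, gives $|G(x,y)|\le\exp(-T^{0.6}/2)\le e^{-L}$ for all $|y|\le1$. ∎

### A.2 Proof of Theorem 1

Move the seed to the origin and define $E$ and $a_i$ as in Section 3.2. Then $\|x_i\|\le2L$ and $e^{-3L^2}\le|a_i|\le e^L$. Since $g$ is $Le^L$-Lipschitz, $g(x)>0$ for $\|x\|\le e^{-3L}$. Also $g(x)<0$ for $\|x\|\ge3L$. Write $\theta=(a_i,x_i)_{i\le s}\in\mathbb R^{s(d+1)}$.

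**Lemma 6 (Step 1).** *With probability at least $1-1/L$, the following hold for all $0\le k\le d$. The numbers $x_i\cdot v_k$ are pairwise at least $L^{-7}/2$ apart, and their order does not depend on $k$. The space $\Pi_k$ is a plane. The weights $a_i$ and the projections of the $x_i$ to $\Pi_k$ satisfy (R1) and (R2) with parameter $L^{14}$.*

*Proof.* For fixed $p\ne0$, conditioning on all but one entry shows that $\Pr[|p\cdot v_0|\le L^{-5}\|p\|_\infty]\le3L^{-5}$. The same holds for $w$. Taking $p=x_i-x_j$ gives $|p\cdot v_0|\ge L^{-7}$, except with this probability.

For a nondegenerate triangle with edge vectors $p,p'$, the matrix $A=pp'^\top-p'p^\top$ has an entry of modulus at least $L^{-2}$. Applying the bound twice gives $\|Aw\|_\infty\ge L^{-7}$ and then $|v_0^\top Aw|\ge L^{-12}$. There are at most $L^3$ exceptional events in all.

Replacing $v_0$ by $v_k$ changes each $p\cdot v_0$ and each $v_0^\top Aw$ by less than half its modulus. The projected triangle has area $|v_k^\top Aw|/(2\|v_k\wedge w\|)\ge L^{-14}$, and projected distances are at least $L^{-8}$. Collinear triples remain collinear. ∎

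Assume this event from now on.

**Step 2.** Let $M\ge L^{14}$ be an integer and let $n=M^c$. In $\Pi_k$, choose orthogonal rational vectors $w',w''$ with norms in $[1,2]$. For $1\le j\le n$, the segment from $j2^{-M}w'$ to $j2^{-M}w'+3Lw''$ starts at a positive point and ends at a negative one. Bisection on it converges to a zero $z_j$ of $g$, and each query halves the error bound.

Call these zeros the *$M$-points* of $\Pi_k$. They have norm at most $7L$ and pairwise distances at least $e^{-M}$. So Proposition 1, with parameter $M$, applies to them.

**Lemma 7 (Step 3).** *With $M^{O(1)}$ queries and time, the adversary can evaluate $E$ to within $e^{-M}$ at any given point of the unit ball of $\Pi_k$.*

*Proof.* In orthonormal coordinates on $\Pi_k$, the Taylor coefficient of $E$ with index $(j,l)$ has modulus at most $9^L(2L)^{j+l}/(j!\,l!)$. Locate the $M$-points to within $e^{-3n^2}$, obtaining points $\tilde z_j$. By linear programming, find a polynomial $\tilde E$ of degree at most $n^3$ that obeys the same coefficient bounds and satisfies
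$$|\tilde E(\tilde z_j)-e^{q(\tilde z_j)}|\le e^{-2n^2}\qquad\text{for all }j.$$

The functions $E$, $\tilde E$ and $e^q$ are $e^{O(L^2)}$-Lipschitz on the ball of radius $8L$. The Taylor polynomial of $E$ therefore satisfies these constraints with error at most $e^{M-3n^2}$. So the program is feasible, with enough slack to round its data to $n^{O(1)}$ bits.

The function $G=\tilde E-E$ satisfies $|G(z)|\le2\cdot9^Le^{3L\|z\|}$ and $|G(z_j)|\le e^{-n^2}$. Apply Proposition 1. ∎

Let $Y(\theta)$ be the vector of values $E(jL^{-3}v_k)$ for $0\le j<2L$ and $0\le k\le d$. These arguments lie in the unit balls of the planes.

**Lemma 8 (Step 4).** *There is a bound $B=\exp(L^{O(1)})$ with the following properties. From an approximation to $Y(\theta)$ with entrywise error $\delta\le1/B$, one can compute $s$, and $\theta$ to within $B\delta$, in time polynomial in $L$ and $\log(1/\delta)$. Moreover, $\|DY(\theta)\dot\theta\|_\infty\ge\|\dot\theta\|/B$ for every direction $\dot\theta$.*

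*Proof.* For fixed $k$, the values are $\sum_ia_i\zeta_{ik}^j$, where $\zeta_{ik}=\exp(L^{-3}x_i\cdot v_k)$. These nodes lie in $[1/2,2]$ and are pairwise at least $L^{-11}$ apart.

The Hankel determinants of this sequence vanish in sizes above $s$. In size $s$ the determinant is $\prod_ia_i\prod_{i<i'}(\zeta_{ik}-\zeta_{i'k})^2$, of modulus at least $\exp(-L^{O(1)})$. This identifies $s$.

The coefficients of $\prod_i(X-\zeta_{ik})$ solve the $s\times s$ Hankel system. The roots of this polynomial are the nodes, and a Vandermonde system then gives the $a_i$. By Lemma 6, sorting the nodes matches the indices across $k$. The $k$-th coordinate of $x_i$ is $L^{23}(\ln\zeta_{ik}-\ln\zeta_{i0})$.

Each of these operations is efficiently computable, and is $\exp(L^{O(1)})$-Lipschitz within distance $\exp(-L^{O(1)})$ of its true input. For the linear systems this follows from Cramer's rule, and for the roots from their separation. Their composition is a Lipschitz local left inverse of $Y$, which also gives the bound on $DY$. ∎

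*Proof of Theorem 1.* By Lemmas 7 and 8, we can find $s$, and find $\theta$ to any accuracy $\varepsilon_0$, at a cost polynomial in $L$ and $\log(1/\varepsilon_0)$. It remains to carry out Step 5, which gives the sharp dependence on $\varepsilon$.

Fix $M=L^{O(1)}$ with $M\ge L^{14}$ and $e^M>B$, and let $n=M^c$. Let $Z$ be the set of $M$-points of all the planes. Define
$$\Phi(\theta')=\big(E_{\theta'}(z)-e^{q(z)}\big)_{z\in Z},\qquad J=D\Phi(\theta).$$
Then $\Phi(\theta)=0$. Near $\theta$, the first and second derivatives of each entry, in $\theta'$ and $z$, are at most $e^{O(L^2)}$.

For a unit vector $\dot\theta$, the vector $J\dot\theta$ lists the values on $Z$ of
$$G(x)=\sum_i(\dot a_i+a_i\,\dot x_i\cdot x)\,e^{x_i\cdot x}.$$
On each complexified plane, $G$ obeys the growth bound of Proposition 1 with parameter $M$. By Lemma 8, $|G|>e^{-M}$ somewhere in the unit ball of some plane. Proposition 1 then forces
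$$\|J\dot\theta\|_\infty>e^{-n^2}.\tag{4}$$

Run Steps 2–4 with a sufficiently small $\varepsilon_0=\exp(-L^{O(1)})$, and locate $Z$ to the same accuracy. This gives an estimate $\theta_0$ and an approximation $\tilde J$ to $J$ that satisfies (4) with half the constant.

Select $s(d+1)$ rows of $\tilde J$ greedily, each time taking the row farthest from the span of those already chosen. Applying (4) to a unit vector orthogonal to that span shows that each distance is at least $e^{-n^2}/2$. The resulting square matrix $\tilde J_0$ thus has $|\det\tilde J_0|\ge\exp(-L^{O(1)})$, and so $\|\tilde J_0^{-1}\|\le\exp(L^{O(1)})$. This bound does not depend on $\varepsilon_0$, so we may choose $\varepsilon_0$ small relative to it.

Continue the bisections for the selected points until their error is $\varepsilon\exp(-L^{C})$, for a large constant $C$. Each takes $\log_2(1/\varepsilon)+L^{O(1)}$ queries. Let $\tilde\Phi_0$ consist of the selected entries of $\Phi$, evaluated at these refined points.

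By the derivative bounds, the map $\theta'\mapsto\theta'-\tilde J_0^{-1}\tilde\Phi_0(\theta')$ is a $\frac12$-contraction on the ball of radius $2\varepsilon_0$ about $\theta$. For large $C$, it moves $\theta$ by at most $\min(\varepsilon_0/2,\varepsilon e^{-L^3})$, so it maps that ball into itself. Iterating from $\theta_0$ for $O(\log(1/\varepsilon)+L^3)$ steps gives $\theta$ to within $3\varepsilon e^{-L^3}$. Converting the $a_i$ to the $\alpha_i$ multiplies the error by at most $e^{O(L^2)}$.

Every query outside this last refinement belongs to a stage of cost $L^{O(1)}$. ∎

### A.3 Remaining proofs

*Proof of Theorem 2.* Start from $x_i=(i,i^2,0,\dots,0)$ and $\alpha_i=2$. All triangles have area at least $1$. Increase each of the $s(d+1)$ parameters by a multiple of $3\varepsilon$ in $[0,1/L]$. Each point moves by at most $1/(12s^2)$, so all areas remain at least $1/2$.

The resulting models are $L$-regular and share the seed $(1,1,0,\dots,0)$. There are at least $(3L\varepsilon)^{-s(d+1)}$ of them, and no output $\varepsilon$-extracts two. For each fixed choice of its randomness, an adversary making $N$ queries has at most $2^N$ outputs. Averaging over the models gives $2^N\ge\frac12(3L\varepsilon)^{-s(d+1)}$. ∎

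*Proof of Corollary 1.* Normalize $b=-1$, and move a point of the ball where $g>0$ to the origin. Write $g=e^{-q}E-1$ and $g'=e^{-q}E'+b'$. Wherever $g$ changes sign in the ball, both $g$ and $g'$ vanish. So $G=E'+b'E$ vanishes there.

Consider the planes through the origin that meet the negative region inside the ball, and on which the support vectors project to distinct points that are not all collinear. These planes cover a nonempty open set.

Fix one. It contains a strip of parallel segments inside the ball, each running from a positive point to a negative point. By analyticity, each segment contains a sign change. For all large $L$, this gives $L^c$ points that satisfy the hypotheses of Proposition 1 for $G$. Letting $L\to\infty$ shows that $G$ vanishes on the unit ball of the plane, and hence on the whole plane.

By analyticity, $G\equiv0$. So $g'=-b'g$, and $-b'>0$ because the labels agree. Gaussians with distinct centers are linearly independent, so the support vectors coincide. ∎

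*Proof of Proposition 2.* For part 1, note that
$$K(x,x_i+t)=K(x,x_i)\,e^{t\cdot x}\,e^{-t\cdot x_i-\|t\|^2/2}.$$
Absorb the last factor into the weights. The new score is $e^{t\cdot x}g(x)$, which has the same sign as $g(x)$.

For part 2, let $g_p$ have unit weights at $p$, $p+e_1$ and $p+e_2$, and bias $-1$, for $p\in\{0,6\}^d$. Then $g_p(p)>1$, and $g_p(x)<-1/2$ whenever $\|x-p\|\ge3$. The $2^d$ positive regions are therefore disjoint, so each query tests at most one value of $p$. No output $1$-extracts two of these models.

For part 3, compare $g_0$ with $g_0-K(\cdot,-Le_1)$. Both are $L$-regular, both have the seed $0$, and they have different numbers of support vectors. For $\|x\|\ge3$, both servers always answer $-1$. For $\|x\|<3$, the scores differ by at most $e^{-(L-3)^2/2}$, so the answer probabilities differ by at most $e^{-(L-3)^2/2}/(2\eta)$. Coupling the answers one query at a time gives the bound. ∎
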